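# For Matrix Recovery, Sparse Random Binary Operators Have the Rank Robust Null Space Property with an Order-Optimal Number of Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ranjan and Vidyasagar showed that the Rank Restricted Isometry Property (RRIP) and the Robust Uniform Boundedness Property (RUBP), with suitable constants, each imply the Rank Robust Null Space Property (RRNSP). We show that the weaker property admits far cheaper measurement operators. Assign the entries of an $n\times n$ matrix to buckets at random, record the bucket sums, and repeat $d$ times. With high probability, this binary operator has the RRNSP of rank $k$ with $O(kn^{1+C/d})$ measurements, where $C$ is an absolute constant and $d\le n$. Thus, when each entry is used only $\lceil\log n\rceil$ times, nuclear norm minimization robustly recovers all matrices of rank $k$ from $O(kn)$ measurements, which is the optimal order.**

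**For every fixed $\gamma\in(0,1)$ and large $n$, a two-stage signed version keeps $O(kn)$ measurements and can be applied with $O(n^2+kn^{1+\gamma})$ additions and subtractions. This is linear time when $k\le n^{1-\gamma}$. By contrast, the sufficient conditions based on the RRIP and RUBP force each entry to be used $\Omega(k)$ times on average, when there are $O(kn)$ measurements and $k/n$ is small. All the constructions are randomized.**

## I. Introduction

### A. Overview

A measurement operator for matrix recovery has two costs: the number of values it records, and the work needed to compute them. Gaussian operators record order-optimally few values, but every value depends on every entry of the unknown matrix. For sparse vectors, binary matrices built from expander graphs keep both costs low. They succeed because they have a null space property, although they are poor restricted isometries.

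Ranjan and Vidyasagar [1] identified the **RRNSP** as the weakest of the three standard sufficient conditions for matrix recovery. They suggested using it to design new operators, in particular deterministic ones. This raises the question of what the RRNSP permits that the **RRIP** and **RUBP** forbid.

We show that it permits sparse binary operators with an order-optimal number of measurements, at every rank. Low-rank matrices are generally dense, so graph expansion alone does not suffice. We assume no incoherence, and one draw of the operator works for all matrices at once.

### B. Problem Formulation

Let $X\in\mathbb R^{n_r\times n_c}$, where $1\le k\le n_r\le n_c=:n$ and $n\ge3$. We write $\|X\|_N$, $\|X\|_F$ and $\|X\|_S$ for the nuclear, Frobenius and spectral norms, and put $\theta_k(X)=\sum_{i>k}\sigma_i(X)$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

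A measurement operator has the form $\mathcal A(X)=(\langle A_l,X\rangle_F)_{l=1}^m$. Given $y=\mathcal A(X)+\eta$ with $\|\eta\|_2\le\epsilon$, the decoder returns

$$\hat X\in\arg\min_Z\|Z\|_N\quad\text{s.t.}\quad\|\mathcal A(Z)-y\|_2\le\epsilon .$$

Recovering all matrices of rank at most $k$ requires $m\ge kn$, since $\mathcal A$ must be injective on the matrices supported on $k$ fixed rows.

The **weight** of an entry $e$ is the number of indices $l$ with $(A_l)_e\ne0$. It counts the measurements that must be updated when that entry changes. We seek operators with $m=O(kn)$ and small weights.

## II. Literature Review

We use the three properties as formulated in [1].

*Definition 1:* $\mathcal A$ has the **RRIP** of rank $r$ with constant $\delta<1$ if, whenever $\operatorname{rank}X\le r$,
$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2 .$$

*Definition 2:* $\mathcal A$ has the **RRNSP** of rank $k$ with constants $\rho\in(0,1)$ and $\tau$ if, for all $X$,
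$$\sum_{i\le k}\sigma_i(X)\le\rho\,\theta_k(X)+\tau\|\mathcal A(X)\|_2 .$$

*Definition 3:* $\mathcal A$ has the **RUBP** of order $r\le n_r$ with constants $C_1,C_2>0$ if, whenever $\operatorname{rank}X\le r$,
$$C_1\|X\|_F\le\|\mathcal A(X)\|_1/m\le C_2\|X\|_F .$$

The RRNSP gives the standard error bound [2, Ch. 4]

$$\|\hat X-X\|_N\le\frac{2(1+\rho)}{1-\rho}\theta_k(X)+\frac{4\tau}{1-\rho}\epsilon. \tag{1}$$

By [1], the RRNSP follows from the RRIP of rank $tk$ with $t>1$ and $\delta<\sqrt{(t-1)/t}$. It also follows from the RUBP of order $tk$ with $t\ge2$ and $C_2/C_1<\sqrt t$.

The order $m=O(kn)$ is attained by Gaussian operators [3], random rank-one projections [4], and operators whose independent entries have bounded normalized fourth moments [5]. All of these are dense. Random Pauli measurements admit a fast transform and have the RRIP with extra logarithmic factors in $m$ [6], but their average weight is $m/n\ge k$. Bourgain, Dirksen and Nelson [7] analyze sparse near-isometries on general sets, again with logarithmic losses.

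For vectors, sparse binary matrices are treated in [8]–[10], and sparsity lower bounds for restricted isometries in [11]. For matrices, low-density operators have been studied for exact algebraic decoding [12], over finite fields [13], and for positive semidefinite matrices [14]. The input-sparsity-time sketches of [15] succeed for each fixed matrix with good probability, rather than for all matrices simultaneously.

To our knowledge, no earlier operator gives uniform robust recovery with $m=O(kn)$ and either polylogarithmic weight or near-linear application time, when both $k$ and $n/k$ grow polynomially.

## III. Our Contribution

### A. Sparse Binary Operators Have the RRNSP

A **hashing operator** with parameters $(d,b)$ has $d$ blocks of $b$ rows, so $m=db$. In each block, each coordinate is sent to one uniformly random row. All these choices are independent. Each measurement is the sum of the coordinates sent to its row.

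In a **signed hashing operator**, the nonzero coefficients also carry independent uniform signs. These are the linear maps underlying the Count-Min sketch [16] and CountSketch [17]. Every entry has weight exactly $d$.

For a vector, or for a matrix regarded as the vector of its entries, define
$$\|x\|_{[k]}:=\min\{\|x'\|_1+\sqrt k\,\|x''\|_2:\ x=x'+x''\}.$$
The nuclear norm is at most the entrywise $\ell_1$-norm, so

$$\sum_{i\le k}\sigma_i(X)\le\|X\|_{[k]}. \tag{2}$$

Also, $\|X\|_{[1]}=\|X\|_F$.

**Theorem 1:** Let $\rho\in(0,1)$, let $1\le d\le n$, and let $b$ be a multiple of $4$ such that

$$m=db\ \ge\ C\rho^{-2}\,k\,n^{1+C/(\rho d)}. \tag{3}$$

With probability at least $1-n^{-2}$, the hashing operator satisfies

$$\|X\|_{[k]}\le\frac\rho2\|X\|_N+C\sqrt{k/d}\,\|\mathcal A(X)\|_2\quad\text{for all }X. \tag{4}$$

In particular, it has the RRNSP of rank $k$ with constants $\rho$ and $\tau=2C\sqrt{k/d}$.

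After scaling the columns of $\mathcal A$ to unit length, this gives $\tau=O(\sqrt k)$. That is the order obtained from the RRIP in [1].

**Corollary 1:** Each of the following choices yields, with probability at least $1-2n^{-2}$, a binary operator such that
$$\|\hat X-X\|_N\le6\theta_k(X)+C\sqrt{k/d}\,\epsilon$$
for all $X$ and all admissible noise:

1. $d=\lceil\log n\rceil$ and $m=O(kn)$.
2. $d=\lceil C/\gamma\rceil$ and $m=O(kn^{1+\gamma})$, for any $\gamma\in(0,1)$ and $n\ge d$.
3. $d=\lceil\sqrt k\log n\rceil$ and $m=O(kn)$. In this case, in addition,
$$\|\hat X-X\|_F\le C\big(\theta_k(X)/\sqrt k+\epsilon/\sqrt d\big).$$

### B. Order-Optimal Measurement in Linear Time

Composing two operators combines the speed of case 2 with the size of case 1. Let $\operatorname{nnz}(X)$ denote the number of nonzero entries of $X$.

**Theorem 2:** Fix $\rho,\gamma\in(0,1)$ and let $n\ge n_0(\rho,\gamma)$. There is a composition $\mathcal A$ of two independent signed hashing operators, with $d_1=O(1/(\rho\gamma))$ and $d_2=\lceil\log^3n\rceil$ blocks, such that:

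1. It makes at most $C\rho^{-2}kn$ measurements.
2. $\mathcal A(X)$ is computed with $O_{\rho,\gamma}(\operatorname{nnz}(X)+kn^{1+\gamma})$ additions and subtractions.
3. With probability at least $1-3/n$, it has the RRNSP of rank $k$ with constants $\rho$ and $\tau=C\sqrt{k/(d_1d_2)}$.

For $k\le n_rn^{-\gamma}$, the time is $O_{\rho,\gamma}(n_rn_c)$, proportional to the time needed to read $X$.

### C. The RRIP and RUBP Force Large Weights

**Theorem 3:** Let $\mathcal A$ be any operator, with average weight $\bar d$.

1. The RRIP of rank $r$ with constant $\delta$ implies
$$\bar d\ge r\left(\frac{1-\delta}{1+\delta}-\frac m{n_rn_c}\right).$$
2. The RUBP of order $r$ implies $\bar d\ge r(C_1/C_2)^2$.

Consequently, whatever the integer order $tk$, the RUBP condition of [1] forces $\bar d>k$. The RRIP condition of [1] forces $\bar d>k/8$, provided that $8m^2\le kn_rn_c^2$.

Thus, for $C\log n\le k\le n_r/C$, the operator in case 1 of Corollary 1 meets neither condition.

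### D. An Inequality for General Convex Sets

Theorems 1 and 2 follow from one inequality in which rank plays no role.

*Definition 4:* A **$(v,\delta)$-noise** is a random vector with i.i.d. coordinates of variance at most $v$. Each coordinate must be a finite sum of independent symmetric variables bounded in absolute value by $\delta$.

**Theorem 4:** Let $N\ge2$, $1\le k\le N$, $d\ge1$ and $\Lambda=CN^{C/d}$. Let $b\ge\Lambda k$ be even, and let $A\in\mathbb R^{m\times N}$ be a signed hashing operator with parameters $(d,b)$. There is a family $\mathcal L$ of at most $N^7$ $(\Lambda k/m,1/d)$-noises, depending only on $N,k,d,b$, with the following property.

Let $\mathcal K\subset\mathbb R^N$ be compact, convex and symmetric, and put
$$\omega=\max_{\xi\in\mathcal L}\ \mathbb E\sup_{x\in\mathcal K}\langle\xi,x\rangle .$$
With probability at least $1-1/N$, for all $R\ge0$ and $x\in R\mathcal K$,

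$$\|x\|_{[k]}\le C\left(R\omega+\frac1d\|Ax\|_{[kd]}\right). \tag{5}$$

## IV. Proofs

We treat separately vectors dominated by their large coordinates and vectors dominated by their small ones.

For the first kind, we assign each row to the largest coordinate it contains, as in [8]. The difficulty is the interference from all the smaller coordinates. Bounding it separately at each magnitude would lose a logarithm in $m$. We instead replace it, one step at a time, by independent noise, and take the norm of the accumulated noise only once.

For the second kind, we use a sequential version of the small-ball method [18]. Both arguments use potentials in which unrevealed data are replaced by fresh randomness, a device familiar from online learning [19].

### A. Preliminaries

A *ternary* variable is symmetric and takes values in $\{0,\pm1\}$. Its *density* is its probability of being nonzero. We use four elementary facts.

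**(F1) Contraction.** If $\varepsilon$ is a uniform sign, $G,z$ are bounded functions and $\psi$ is $1$-Lipschitz, then
$$\mathbb E\sup[G+\varepsilon\psi(z)]\le\mathbb E\sup[G+\varepsilon z].$$
Indeed, the left side is at most $\frac12\sup_{x,x'}[G(x)+G(x')+|z(x)-z(x')|]$, which equals the right side.

**(F2) Density.** The expectation of a convex function of a ternary variable is nondecreasing in its density.

**(F3) Exposure.** Suppose some rows and columns of a signed hashing operator have been revealed adaptively, including at most $b/2$ rows of each block. Choose at most one unrevealed row from each block, using only the revealed data. Conditionally, their entries in the unrevealed columns are independent and ternary. The density is zero if that column's nonzero entry in that block has already been seen. Otherwise it lies in $[1/b,2/b]$, because that entry is uniformly placed among the unrevealed rows.

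**(F4) Summation by parts.** If all partial sums of $(\alpha_i)$ are nonpositive and $w_1\ge w_2\ge\dots\ge0$, then $\sum_iw_i\alpha_i\le0$.

The replacement step is the following variant, for sparse variables, of Maurey's convex infimum-convolution inequality [20].

**Lemma 1:** Let $\kappa\ge1$, $\mu>0$ and $0<2e^\kappa q\le q'\le1/(2\kappa^2)$. Let $a_1,\dots,a_J$ be ternary with densities at most $q$, and let $a'_1,\dots,a'_J$ be ternary with density $q'$. Let $\zeta$ be a finitely valued random variable. Suppose all these variables are independent. If $G(x,\zeta)$ is bounded and $|\mu z_j(x)|\le\kappa$, then

$$\mathbb E_a\exp\Big(\mu\,\mathbb E_\zeta\sup_x\Big[G+\sum_j(a_jz_j-q'\mu z_j^2)\Big]\Big)\le\exp\Big(\mu\,\mathbb E_{\zeta,a'}\sup_x\Big[G+\sum_ja'_jz_j\Big]\Big).$$

*Proof:* First let $J=1$. Put
$$\phi(u)=\mu\mathbb E_\zeta\sup_x[G+uz],\qquad Q(a)=\mu\mathbb E_\zeta\sup_x[G+az-q'\mu z^2].$$
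The function $\phi$ is convex and $\kappa$-Lipschitz. By shifting $G$ and changing the sign of $z$, assume that $\phi(0)=0$ and $\alpha:=\phi(1)\ge\beta:=\phi(-1)$. Then $\alpha+\beta\ge0$, and $\beta_-:=\max(-\beta,0)\le\alpha\le\kappa$.

Clearly $Q(\pm1)\le\phi(\pm1)$. For $u\in[0,1]$ we have $-q'\mu z^2\le-uz+u^2/(4q'\mu)$, so
$$Q(0)\le\phi(-u)+\frac{u^2}{4q'}\le u\beta+\frac{u^2}{4q'}.$$
Taking $u=2q'\beta_-\le1$ gives $Q(0)\le-q'\beta_-^2$. Since $q'\beta_-^2\le1/2$, it follows that $e^{Q(0)}\le1-q'\beta_-^2/2$.

Next,
$$0\le e^\alpha+e^\beta-2\le e^\kappa(\alpha+\beta+\beta_-^2).$$
For $\beta\ge0$ this follows from the mean value theorem. For $\beta<0$, write the middle expression as $(e^\alpha-e^{\beta_-})+(e^{\beta_-}+e^{-\beta_-}-2)$ and bound the two terms separately.

As $q\le1/2$ and $2e^\kappa q\le q'$, we obtain
$$\mathbb Ee^{Q(a)}\le1-\frac{q'\beta_-^2}4+\frac{qe^\kappa}2(\alpha+\beta+\beta_-^2)\le1+\frac{q'}2(\alpha+\beta)\le e^{\mathbb E\phi(a')}.$$

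For general $J$, condition on $a_1,\dots,a_{J-1}$ and apply this case to $a_J$. Then absorb $a'_J$ into $\zeta$ and use induction. ∎

Write $\|Z\|_{L_r}=(\mathbb E|Z|^r)^{1/r}$.

**Lemma 2:** Let $r=\log n$ and $\lambda\ge1$. If $\xi\in\mathbb R^D$ is a $(v,\delta)$-noise with $D\ge n$, then
$$\big\|\,\|\xi\|_2\big\|_{L_r}\le C\Big(\lambda\sqrt{Dv}+\frac{\delta r}{\log(1+\lambda)}\Big).$$
If $\xi\in\mathbb R^{n\times n}$ is a $(v,\delta)$-noise, then
$$\big\|\,\|\xi\|_S\big\|_{L_r}\le C\Big(\lambda\sqrt{nv}+\frac{\delta r}{\log(1+\lambda)}\Big).$$

*Proof:* Since $r\le D$, we may increase $\delta$ so that $\delta\ge\sqrt{v/D}$.

The variable $Z=\|\xi\|_2=\sup_{\|x\|_2\le1}\langle\xi,x\rangle$ is a supremum of sums of independent terms bounded by $\delta$, and $\mathbb EZ\le\sqrt{Dv}$. Talagrand's inequality [21, Thm. 1.4] states that
$$\mathbb P(Z\ge\mathbb EZ+u)\le C\exp\Big(-\frac u{C\delta}\log\Big(1+\frac{u\delta}V\Big)\Big),$$
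where $V$ is the expected supremum of the sum of the squared terms.

Here $V=\mathbb E\max_eS_e$, where $S_e$ is the sum of the squared summands of $\xi_e$. Since $\mathbb ES_e\le v$ and $\operatorname{Var}S_e\le\delta^2v$,
$$V\le v+\delta\sqrt{Dv}\le2\delta\sqrt{Dv}.$$
For $u\ge2\lambda\sqrt{Dv}$ the logarithm is therefore at least $\log(1+\lambda)$. Integrating the tail proves the first bound.

Seginer's theorem [22] applies to $n\times n$ matrices with i.i.d. centered entries and $1\le r\le2\log n$. It bounds the $L_r$-norm of the spectral norm by $C$ times that of the largest row or column length. The latter is at most $(2n)^{1/r}\le2e$ times the $L_r$-norm of one row length. Now apply the first bound with $D=n$. ∎

### B. Proof of Theorem 4

Put $\vartheta=10^{-4}$, and let $C_0$ be a sufficiently large absolute constant. Define
$$\kappa=1+\frac{C_0\log N}d,\qquad L=64e^{2\kappa},\qquad s=\min\{N,\lfloor b/L\rfloor\}.$$
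Choose the constant in $\Lambda$ so that $\Lambda\ge L^3$. The family $\mathcal L$ consists of the noises defined in Steps 1 and 4.

We may assume $\mathcal K\ne\{0\}$, so that $\omega>0$. Put $T=(\vartheta k/\omega)\mathcal K$. Then

$$\mathbb E\sup_{x\in T}\langle\xi,x\rangle\le\vartheta k\qquad(\xi\in\mathcal L). \tag{6}$$

Let $h(u)=\min(u,u^2)$ and $H(x)=\sum_eh(|x_e|)$. By homogeneity, it suffices to prove (5) when $H(x)=k$. Splitting the coordinates at magnitude $1$ then gives $\|x\|_{[k]}\le2k$. This already proves (5) if $R\ge\vartheta k/\omega$. It remains to show that, with the stated probability,

$$x\in T,\quad H(x)=k\quad\Longrightarrow\quad\|Ax\|_{[kd]}\ge kd/C. \tag{7}$$

Let $x_1^*\ge x_2^*\ge\cdots$ be the ordered magnitudes of such an $x$. Call $x$ *heavy* if $\sum_{i\le s}h(x_i^*)\ge k/2$, and *light* otherwise.

**Step 1: Profiles.** A *profile* is a sequence $u_1\ge\dots\ge u_s$ of integer powers of two in $[N^{-1/2},2N]$. It must be constant on each index range $2^j\le i<2^{j+1}$ and satisfy $\sum_ih(u_i)\le12k$.

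There are at most $\log_2N+1$ ranges and $\frac32\log_2N+2$ possible values. By monotonicity, there are at most $8N^3$ profiles.

Every $x$ with $H(x)=k$ has a profile with $u_i\ge x_i^*$. On the $j$th range, round $\max(x^*_{2^j},N^{-1/2})$ up to a power of two. The values are admissible because $x_1^*\le k\le N$, and
$$\sum_ih(u_i)\le4\Big(\sum_j2^jh(x^*_{2^j})+\frac sN\Big)\le4(2k+1)\le12k.$$

For a profile, define
$$c_i=\min(1,u_i),\qquad\mu_i=\frac{\kappa d}{h(u_i)},\qquad q'=\frac{4e^\kappa}b .$$
Then $\sum_ic_i^2\le12k$, and $1/\mu_i$ is nonincreasing.

Let $\xi_i$ be $c_i/d$ times a sum of $d$ vectors with ternary coordinates of density $q'$. Take all these coordinates independent of each other and of $A$. Each coordinate of $\sum_i\xi_i$ has variance at most $48e^\kappa k/m$ and summands bounded by $1/d$. Include $\sum_i\xi_i$ in $\mathcal L$, once for each profile.

**Step 2: Replacing the interference by noise.** A *path* consists of distinct coordinates $e_1,\dots,e_s$ and signs $\varsigma_1,\dots,\varsigma_s$. Let $l(i,t)$ be the row of block $t$ containing $e_i$. Call $(i,t)$ *new* if this row contains none of $e_1,\dots,e_{i-1}$. Let $\nu_i$ be the number of $t$ for which $(i,t)$ is new.

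Given the earlier pairs, a pair fails to be new with probability at most $s/b$. Thus the probability that at least half of the first $di$ pairs fail is at most
$$2^{di}(s/b)^{di/2}\le e^{-\kappa di/2}\le N^{-C_0i/2}.$$
A union bound shows that, except with probability $1/(4N)$,

$$\sum_{j\le i}\nu_j\ge di/2\quad\text{for all paths and all }i\le s. \tag{8}$$

Fix a path and a profile. If $(i,t)$ is new and $e\notin\{e_1,\dots,e_i\}$, put
$$a_{i,t,e}=\varsigma_iA_{l(i,t),e_i}A_{l(i,t),e}.$$
Otherwise put $a_{i,t,e}=0$.

Let $z_{i,e}(x)$ be $c_i/d$ times $x_e$ clipped to $[-u_i,u_i]$. Since $c_iu_i=h(u_i)$, we have $|\mu_iz_{i,e}|\le\kappa$. Define
$$Y_i(x)=\sum_{t=1}^d\sum_{e=1}^N\big(a_{i,t,e}z_{i,e}(x)-q'\mu_iz_{i,e}(x)^2\big),$$
$$\Phi_i=\mathbb E_\xi\sup_{x\in T}\Big[\sum_{j\le i}Y_j(x)+\sum_{j>i}\langle\xi_j,x\rangle\Big].$$
The random variable $\Phi_i$ depends on the path only through its first $i$ steps.

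At step $i$, reveal column $e_i$, and then the rows $l(i,t)$ with $(i,t)$ new. By (F3), just before these rows are revealed, the variables $a_{i,t,e}$ are conditionally independent and ternary, with densities at most $2/b$.

Apply Lemma 1 with $q=2/b$ and $\zeta=(\xi_j)_{j>i}$. Its condition $q'\le1/(2\kappa^2)$ holds because $b\ge L^3$. Then use (F1), one fresh variable at a time, to remove the clipping. This gives
$$\mathbb E\big[e^{\mu_i\Phi_i}\mid\text{steps }1,\dots,i-1\big]\le e^{\mu_i\Phi_{i-1}}.$$
Consequently,
$$\mathbb E\exp\sum_{j\le i}\mu_j(\Phi_j-\Phi_{j-1})\le1 .$$

There are at most $8N^3(2N)^i$ choices of a profile and $i$ steps of a path. Moreover,
$$\sum_{i\ge1}8N^3(2N)^iN^{-12i}\le\frac1{4N}.$$
By Markov's inequality, except with probability $1/(4N)$, all profiles, paths and $i\le s$ satisfy
$$\sum_{j\le i}\mu_j(\Phi_j-\Phi_{j-1})\le12\,i\log N .$$
Apply (F4) with weights $1/\mu_j$, and bound $\Phi_0$ by (6). We obtain

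$$\sup_{x\in T}\sum_iY_i(x)=\Phi_s\le\vartheta k+\frac{144k\log N}{\kappa d}\le\frac k{16}. \tag{9}$$

**Step 3: Heavy vectors.** Assume (8) and (9), and let $x$ be heavy. Use its profile from Step 1. Use the path formed by its $s$ largest coordinates, in decreasing order of magnitude, and their signs.

Define $f\in\mathbb R^m$ by
$$f_{l(i,t)}=\varsigma_iA_{l(i,t),e_i}\,c_i/d$$
for new pairs, and by zero elsewhere. Distinct new pairs have distinct rows, so $\|f\|_\infty\le1/d$ and $\|f\|_2^2\le12k/d$.

Whenever $a_{i,t,e}\ne0$, we have $|x_e|\le x_i^*\le u_i$, so the clipping has no effect. Therefore

$$\langle f,Ax\rangle=\sum_i\frac{\nu_i}dc_ix_i^*+\sum_{i,t,e}a_{i,t,e}z_{i,e}(x). \tag{10}$$

The sequence $c_ix_i^*$ is nonincreasing and dominates $h(x_i^*)$. By (8) and (F4), the first sum in (10) is at least $k/4$.

The quadratic terms subtracted in $\sum_iY_i(x)$ total
$$q'\kappa\sum_{i\le s}\sum_e\frac{\min(x_e^2,u_i^2)}{\max(1,u_i)}\le q'\kappa sH(x)\le\frac{4\kappa e^\kappa}Lk\le\frac k{16}.$$
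Applying (9) at $-x\in T$ shows that the second sum in (10) is at least $-k/8$. Hence
$$\frac k8\le\langle f,Ax\rangle\le\frac4d\|Ax\|_{[kd]},$$
which proves (7) for heavy vectors.

**Step 4: Light vectors.** Light vectors exist only if $s<N$. In that case $s\ge b/(2L)\ge k$. Put
$$w^2=\frac k{2s}\le1,\qquad\psi(u)=\min(u^2,w^2).$$
The function $\psi$ is $2w$-Lipschitz.

Divide each block into two equal halves. Reveal the $m/2$ rows of the first halves in a fixed order, and number them accordingly. Define
$$M_l(x)=\mathbb E[\psi((Ax)_l)\mid\text{earlier rows}],\qquad D_l(x)=M_l(x)-\psi((Ax)_l).$$

Let $g_1,\dots,g_{m/2}$ be fresh independent vectors with i.i.d. ternary coordinates of density $2/b$. The noise $(w/d)\sum_lg_l$ has coordinate variance $w^2/d\le Lk/m$ and summands bounded by $1/d$. Include it in $\mathcal L$. Altogether, $|\mathcal L|\le8N^3+1\le N^7$.

Set
$$V_j=\mathbb E_g\sup_{x\in T}\Big[\sum_{l\le j}D_l(x)+4w\sum_{l>j}\langle g_l,x\rangle\Big].$$
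By (6), $V_0\le4\vartheta dk$.

We claim that $(V_j)$ is a supermartingale. Condition on the rows before $j$. Let $a,\tilde a$ be independent conditional copies of row $j$, and let $G$ collect the terms of $V_j$ other than $D_j$. Then
$$\begin{aligned}
\mathbb E\sup[G+D_j]&\le\mathbb E\sup\big[G+\varepsilon\big(\psi(\langle\tilde a,x\rangle)-\psi(\langle a,x\rangle)\big)\big]\\
&\le\mathbb E\sup[G+2\varepsilon\psi(\langle a,x\rangle)]\\
&\le\mathbb E\sup[G+4w\varepsilon\langle a,x\rangle]\\
&\le\mathbb E\sup[G+4w\langle g_j,x\rangle].
\end{aligned}$$
The first line is symmetrization, and the second splits $G$ into two halves. The third uses (F1), and the fourth uses (F2) and (F3). This proves the claim.

Given the earlier rows, $V_j$ ranges over an interval of length at most $w^2$. By the Azuma–Hoeffding inequality,
$$\mathbb P(V_{m/2}>5\vartheta dk)\le e^{-16\vartheta^2ds^2/b}\le e^{-4\vartheta^2d\kappa}\le\frac1{4N}.$$
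Repeat this argument for the second halves, starting afresh with no rows revealed. Except with probability $1/(2N)$,

$$\sum_{l=1}^m\psi((Ax)_l)\ge\sum_{l=1}^mM_l(x)-10\vartheta dk\quad\text{for all }x\in T. \tag{11}$$

Now let $x$ be light. Then $\sum_e\min(x_e^2,w^2)\ge k/2=sw^2$. Indeed, if $x_s^*\ge w$, the first $s$ coordinates give this much. Otherwise the remaining coordinates do, since $u^2\ge h(u)$. We can therefore choose numbers $p_e$ with
$$0\le p_e\le\min(1,x_e^2/w^2),\qquad\sum_ep_e=s .$$

Consider a row $a$ with index $l$. Let $P\le s$ be the total of $p_e$ over the coordinates not yet located in its block. Put $U=\sum_ea_e^2p_e$.

A sum $Z$ with independent uniform signs satisfies $\mathbb P(Z^2\ge\frac14\mathbb EZ^2)\ge\frac3{16}$, by the Paley–Zygmund inequality. Apply this conditionally on the support of $a$, and then use (F3). With expectations conditional on the earlier rows,
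$$M_l(x)\ge\frac{3w^2}{64}\mathbb E\min(U,1)\ge\frac{3w^2}{64}(1-\mathbb Ee^{-U})\ge\frac{3w^2}{64}\big(1-e^{-P/(2b)}\big)\ge\frac{w^2P}{100b}.$$

For a row in one half of a block, $P$ is at least the total of $p_e$ sent to the other half. The totals for the two halves add up to $s$. Hence
$$\sum_{l=1}^mM_l(x)\ge d\cdot\frac b2\cdot\frac{w^2s}{100b}=\frac{dk}{400}.$$
By (11), $\sum_l\min((Ax)_l^2,1)\ge dk/800$.

If $Ax=z'+z''$, this sum is at most $2\|z'\|_1+2\|z''\|_2^2$. Thus $\|z'\|_1$ or $\|z''\|_2^2$ is at least $dk/3200$, and so $\|Ax\|_{[kd]}\ge dk/3200$.

This proves (7). The exceptional probabilities total at most $1/N$. ∎

### C. Proof of Theorem 1 and Corollary 1

Padding with zero rows preserves all the norms involved, so assume $n_r=n$.

First let $A$ be a signed hashing operator with $b$ even and satisfying (3). Apply Theorem 4 with $N=n^2$ and $\mathcal K$ the nuclear unit ball. The condition $b\ge\Lambda k$ follows from (3) and $d\le n$. Lemma 2 with $\lambda=n^{C'/(\rho d)}$ gives
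$$\omega\le C\Big(\lambda\sqrt{\Lambda nk/m}+\rho/C'\Big).$$
Choose the absolute constant $C'$ large, and then the constant in (3) larger. With probability at least $1-n^{-2}$,

$$\|X\|_{[k]}\le\frac\rho2\|X\|_N+\frac Cd\|AX\|_{[kd]}\quad\text{for all }X. \tag{12}$$

For the binary operator $\mathcal A$, pair the rows within each block and take the difference of each pair. The result is exactly a signed hashing operator $A$ with parameters $(d,b/2)$, and $\|AX\|_2\le\sqrt2\|\mathcal A(X)\|_2$. After doubling the constant in (3), inequality (12) applies to $A$.

Since $\|z\|_{[kd]}\le\sqrt{kd}\,\|z\|_2$, we obtain (4). Using (2) and moving $\frac\rho2\sum_{i\le k}\sigma_i(X)$ to the left gives the RRNSP.

For the corollary, take $\rho=1/2$ and use (1). In case 3, also apply Theorem 1 with $(k,\rho)$ replaced by $(1,1/(2\sqrt k))$. Condition (3) still requires only $m=O(kn)$, and (4) becomes
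$$\|Z\|_F\le\frac{\|Z\|_N}{4\sqrt k}+\frac C{\sqrt d}\|\mathcal A(Z)\|_2 .$$
Apply this to $Z=\hat X-X$. ∎

### D. Proof of Theorem 2

Again assume $n_r=n$. Choose $d_1=O(1/(\rho\gamma))$ and an even $b_1\ge n$ so that (3) holds with $\rho/2$ in place of $\rho$, while
$$m_1=d_1b_1=O_{\rho,\gamma}(kn^{1+\gamma/2}).$$
Let $F$ be the corresponding signed hashing operator. For large $n$, we have $d_1\le n$ and $m_1\le n^3$.

Let $F'$ be an independent signed hashing operator on $\mathbb R^{m_1}$, with $d_2$ blocks of even size. Choose its number of rows $m_2$ between $C'\rho^{-2}kn$ and $2C'\rho^{-2}kn$. Computing $F'FX$ takes $O(d_1\operatorname{nnz}(X)+d_2m_1)$ additions and subtractions. This proves the first two claims.

We apply Theorem 4 to $F'$, with $kd_1$ in place of $k$ and $\mathcal K=\{FX:\|X\|_N\le1\}$. For large $n$, its hypotheses hold and $\Lambda\le C$. Its family $\mathcal L$ does not depend on $F$ and has at most $n^{21}$ members. They are $(v,1/d_2)$-noises with $v\le Ckd_1/m_2$, and
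$$\omega=\max_{\xi\in\mathcal L}\mathbb E_\xi\|F^\top\xi\|_S .$$

Fix $\xi\in\mathcal L$, independent of $F$, and put $r=\log n$. Conditionally on $\xi$, the matrix $F^\top\xi$ is a $(\|\xi\|_2^2/b_1,\|\xi\|_\infty)$-noise. Bernstein's inequality and $m_1\le n^3$ give
$$\big\|\,\|\xi\|_\infty\big\|_{L_r}\le C(\sqrt{vr}+r/d_2).$$
Using both parts of Lemma 2 with $\lambda=1$, we obtain, over the joint distribution of $F$ and $\xi$,
$$\big\|\,\|F^\top\xi\|_S\big\|_{L_r}\le C\Big(\sqrt{d_1nv}+(\sqrt v+1/d_2)\log^2n\Big)=:B .$$
By the inequalities of Jensen and Markov,
$$\mathbb P_F\big(\mathbb E_\xi\|F^\top\xi\|_S>e^{23}B\big)\le n^{-23}.$$
Thus, except with probability $n^{-2}$,
$$\omega\le e^{23}B\le Cd_1\sqrt{nk/m_2}+o(1),$$
where the last term tends to zero uniformly in $k$, for fixed $\rho$ and $\gamma$.

Combine (12) for $F$ with (5) for $F'$, conditionally on $F$. Except with probability $2n^{-2}+1/m_1\le3/n$, the bound on $\omega$ holds and
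$$\|X\|_{[k]}\le\Big(\frac\rho4+\frac{C\omega}{d_1}\Big)\|X\|_N+C\sqrt{\frac k{d_1d_2}}\,\|F'FX\|_2\quad\text{for all }X.$$
For a large absolute constant $C'$ and $n\ge n_0(\rho,\gamma)$, the first coefficient is at most $\rho/2$. The RRNSP follows as before. ∎

### E. Proof of Theorem 3

Put $N=n_rn_c$. We use the fact that a matrix with at most $r$ nonzero entries has rank at most $r$.

*1)* Let $X$ retain the $r$ entries of $A_l$ largest in magnitude. Then
$$\|X\|_F^4=\langle A_l,X\rangle_F^2\le(1+\delta)\|X\|_F^2 .$$
Hence $\|A_l\|_F^2\le(1+\delta)(1+\operatorname{nnz}(A_l)/r)$. Applying the lower RRIP bound to each matrix unit and summing gives
$$(1-\delta)N\le\sum_l\|A_l\|_F^2\le(1+\delta)(m+\bar dN/r),$$
which is the claim.

*2)* Let $\Omega$ consist of $r$ entries with the smallest weights $d_e$. Let $a_e\in\mathbb R^m$ be the image of the matrix unit at $e$. For $f\in\{\pm1\}^m$, let $X$ be the restriction of $\sum_lf_lA_l$ to $\Omega$. Then
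$$\|X\|_F^2=\langle f,\mathcal A(X)\rangle\le mC_2\|X\|_F .$$
Averaging $\|X\|_F^2$ over $f$ gives
$$m^2C_2^2\ge\sum_{e\in\Omega}\|a_e\|_2^2\ge\sum_{e\in\Omega}\frac{\|a_e\|_1^2}{d_e}\ge\frac{m^2C_1^2\,r}{\bar d}.$$

With $r=tk$ and $C_2/C_1<\sqrt t$, this gives $\bar d>k$.

Finally, assume the RRIP condition of [1] and $8m^2\le kn_rn_c^2$. Injectivity on matrices of rank at most $tk$ gives $m\ge\min(tk,n_r)\,n_c$. Since $m<N$, it follows that $t\le m/(kn_c)$, and so $m/N\le1/(8t)$. Moreover,
$$\frac{1-\delta}{1+\delta}=\frac{1-\delta^2}{(1+\delta)^2}>\frac1{4t}.$$
Part 1 now gives $\bar d>k/8$. ∎

## V. Conclusion

The RRNSP can be achieved at a much lower cost than the two conditions that imply it in [1]. Random sums of entries, with each entry used $\lceil\log n\rceil$ times, give uniform robust recovery from $O(kn)$ measurements. Two signed stages give the same order in linear time when $k\le n_rn^{-\gamma}$, for fixed $\gamma$ and large $n$. With this many measurements and $k/n_r$ small, the conditions based on the RRIP and RUBP require average weight $\Omega(k)$.

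The constants have not been optimized, and the time bounds concern measurement rather than decoding. We do not know the smallest weight compatible with $m=O(kn)$. Our operators are random, so the request in [1] for a deterministic design is not answered here.
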